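# The Oracle Cost of Second-Order Necessary Conditions in $C^{1,1}$ Optimization and an Application to Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information about a $C^{1,1}$ function is needed to find a point that approximately satisfies the second-order necessary condition given by the symmetric second-order subdifferential. Let $L$ be the Lipschitz constant of the gradient, $\Delta$ the initial gap, $\gamma$ the curvature tolerance, and $\delta$ the radius within which second-order subgradients are collected. Without constraints, and for gradient tolerances between $\gamma\delta$ and $\sqrt{L\Delta}$, the optimal number of rounds of polynomially many queries is $\mathcal N=L\Delta\log n/(\gamma\delta)^2$ up to a factor $O(\log\mathcal N)$. This holds when $\gamma$ is small and the dimension $n$ exceeds a fixed power of $\mathcal N$. The upper bound uses values and gradients, and the lower bound holds for every local oracle. Under the constraints $x\ge0$, meeting the condition on the whole critical cone takes exponentially many queries at constant accuracy, even with unlimited computation. For nonlinear programs with a feasible starting point and global Lipschitz bounds, the condition on the null space of the nearly active constraints can be met in a number of rounds logarithmic in $n$.

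**Mathematics Subject Classification.** 49J52, 90C26, 90C46, 90C60, 93C55.

**Keywords.** Second-order necessary optimality condition, Symmetric second-order subdifferential, Critical cone, Oracle complexity, Discrete optimal control.

## 1. Introduction

Second-order conditions for functions with a Lipschitz gradient go back to Hiriart-Urruty, Strodiot and Nguyen [9], who worked with the generalized Hessian. Huy and Tuyen [10] used the symmetric second-order subdifferential $\partial^2_Sf$ instead, and Thuy and Toan [19] treated geometric and functional constraints. For a polyhedral feasible set, the necessary condition in [19, Theorem 3.1] yields the following test at a local minimizer $x$:

$$\text{for every critical direction } v \text{ there is } z^*\in\partial_S^2f(x)(v) \text{ with } \langle z^*,v\rangle\ge0. \tag{1}$$

The test discards stationary points that are not minimizers. It is therefore natural to ask whether a method can reach a point that passes it, and at what cost.

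For a Lipschitz Hessian this is well understood [11,12,17]. In that case, constraints known in advance do not increase the order of the number of evaluations of $f$ and its derivatives [3], although they can make the computations NP-hard [15].

The $C^{1,1}$ case has been taken up only recently. In analogy with the first-order theory of Zhang et al. [21], Guan and So [7,8] and Lei et al. [14] collect generalized second derivatives over a small ball. Guan and So showed that the resulting unconstrained problem is intractable for deterministic methods [7]. They also gave a randomized method with $\tilde O(\Delta L^8n^2\varepsilon^{-9}+\Delta L^6n^3\varepsilon^{-7})$ queries, where $\varepsilon$ is a common value of all tolerances and $\tilde O$ hides logarithms [8]. We are not aware of matching bounds, or of any result on (1) over a critical cone that is not a subspace.

This paper has two main results.

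First, we determine the number of rounds of queries needed without constraints, up to logarithms of that number, in high dimension and for the tolerances given in the abstract (Theorems 3.1 and 3.2). For a common tolerance it is $L\Delta\varepsilon^{-4}\log n$. Neither momentum nor higher derivatives can improve this order.

Second, we show that sign constraints change the answer completely. On $\mathbb R^n_+$, a constant-accuracy form of (1) requires $e^{cn}$ queries (Theorem 3.4). The obstacle is a lack of information, so no complexity-theoretic hypothesis is involved.

Several tools are borrowed. The method uses matrix multiplicative weights [1], and the idea of turning a regret bound into a stationarity certificate appears at first order in [5]. Lower bounds through randomly rotated chains go back to [16] and [2]. Hiding a cone of descent directions is a device used in [13]. A factor $\log n$ is known to be necessary in eigenvector computations by matrix-vector products [18]. Here it persists when whole Hessians are available. The new ingredients are the inequality of Lemma 2.3 and the constructions of Lemmas 2.5 and 2.6.

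Section 2 contains the definitions and these lemmas. Section 3 proves the main theorems. Section 4 gives an example and treats nonlinear programs and discrete optimal control.

## 2. Preliminaries and Auxiliary Results

### 2.1. Preliminaries

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $B(x,\delta)$ is a closed ball. The letters $c,C$ denote positive absolute constants. We fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

Let $\mathcal C_n(L,\Delta)$ be the class of functions on $\mathbb R^n$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. Their Hessians exist almost everywhere, and we write $\partial_{ww}f=\langle\nabla^2f\,w,w\rangle$. With $\partial$ the Mordukhovich subdifferential, put

$$\partial_S^2f(y)(v)=\partial\langle v,\nabla f\rangle(y)\cup\big[-\partial\langle -v,\nabla f\rangle(y)\big],$$

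$$Q_\delta f(x;v)=\sup\{\langle z^*,v\rangle:\ z^*\in\partial^2_Sf(y)(v),\ y\in B(x,\delta)\}.$$

**Definition 2.1.** Let $\varepsilon,\gamma,\delta>0$ and $|\nabla f(x)|\le\varepsilon$.

- The point $x$ is *weakly $(\varepsilon,\gamma,\delta)$-stationary* if $Q_\delta f(x;v)\ge-\gamma$ for all unit vectors $v$.
- It is *strongly $(\varepsilon,\gamma,\delta)$-stationary* if $\int\nabla^2f\,d\nu\succeq-\gamma I$ for some absolutely continuous probability measure $\nu$ on $B(x,\delta)$.

As the tolerances tend to zero, cluster points of weakly stationary points are stationary and satisfy (1) for every $v$, by [19, Proposition 2.2].

**Proposition 2.2.** *Strong stationarity implies weak stationarity. If $\partial_{vv}f\le a$ almost everywhere on an open set containing $B(x,\delta)$, then $Q_\delta f(x;v)\le a$.*

*Proof.* Wherever the Hessian exists, $\nabla^2f(y)v\in\partial_S^2f(y)(v)$. This gives the first claim. The set $\partial_S^2f(y)(v)$ lies in the Clarke subdifferential of $\langle v,\nabla f\rangle$. The latter is the convex hull of limits of gradients taken outside any null set [4, Theorem 2.5.1], which gives the second claim. □

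An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. In each *round*, a method of *width* $w$ queries at most $w$ points. These points and the final output are measurable functions of a random seed and of earlier answers. Computation is free. We put

$$\kappa=\frac L\gamma,\qquad \mathcal N=\frac{L\Delta\log n}{\gamma^2\delta^2}.$$

Besides Hoeffding's inequality, we use three known facts.

**(F1)** The Golden–Thompson inequality: $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$.

**(F2)** [20, Theorem 1.6] Let $Z_i$ be independent centered $n\times n$ matrices with $\|Z_i\|\le R$. Suppose $\|\sum\mathbb EZ_iZ_i^T\|$ and $\|\sum\mathbb EZ_i^TZ_i\|$ are at most $V$. Then
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2n\exp\Big(\frac{-t^2/2}{V+Rt/3}\Big).$$

**(F3)** [6, Lemma 2.2] Let $\Pi$ project onto a uniformly random $k$-dimensional subspace of $\mathbb R^{kD}$, and let $x\ne0$. Then $\mathbb P(|\Pi x|\ge3|x|/\sqrt D)\le e^{-2k}$.

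### 2.2. Auxiliary Results

Let $f\in\mathcal C_n(L,\Delta)$, $x\in\mathbb R^n$, $\Sigma\succeq0$ and $h>0$. Take the following independent random variables:

- $U$, uniform on $[-h/2,h/2]^n$;
- $g$, standard Gaussian in $\mathbb R^n$;
- $\tau$, uniform on $[0,1]$;
- $\sigma$, with density $6t(1-t)$ on $[0,1]$.

Put

$$Y_t=x+U+t\Sigma^{1/2}g,\qquad A=\mathbb E\nabla^2f(Y_\sigma),\qquad W=f(Y_\tau)-\frac{|\nabla f(Y_\tau)|^2}{2L}-f(x). \tag{2}$$

A gradient step of size $1/L$ from $Y_\tau$ reaches a value at most $f(x)+W$. In the next lemma, the term $A^2$ is what leads to the optimal dependence on $\kappa$.

**Lemma 2.3.** *One has*
$$\mathbb EW\le\frac16\operatorname{tr}\Big[\Sigma\Big(A-\frac{A^2}{4L}\Big)\Big]+Lnh^2.$$

*Proof.* The function $\bar f=\mathbb Ef(\cdot+U)$ is of class $C^2$, and $|\bar f-f|\le Lnh^2$. Let $A_t=\mathbb E\nabla^2f(Y_t)$. Gaussian integration by parts, applied to $\nabla\bar f$, gives

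$$\mathbb E[\nabla f(Y_t)g^T]=tA_t\Sigma^{1/2}. \tag{3}$$

Hence $\frac d{dt}\mathbb Ef(Y_t)=t\operatorname{tr}(\Sigma A_t)$, and

$$\mathbb Ef(Y_\tau)-\bar f(x)=\int_0^1t(1-t)\operatorname{tr}(\Sigma A_t)\,dt=\tfrac16\operatorname{tr}(\Sigma A).$$

The coordinates of $g$ are orthonormal in $L^2$. So (3) and Bessel's inequality give $t^2\|A_t\Sigma^{1/2}\|_F^2\le\mathbb E|\nabla f(Y_t)|^2$ in the Frobenius norm. By the triangle and Cauchy–Schwarz inequalities,

$$\operatorname{tr}(\Sigma A^2)\le\Big(6\int_0^1(1-t)\big(\mathbb E|\nabla f(Y_t)|^2\big)^{1/2}dt\Big)^2\le12\,\mathbb E|\nabla f(Y_\tau)|^2.$$

The last two displays imply the claim. □

**Lemma 2.4.** *Let $\gamma\le L$. One round of $2nk$ gradient queries yields a symmetric matrix $\hat A$ with*
$$\mathbb P(\|\hat A-A\|>\gamma/8)\le2ne^{-k/(256\kappa^2)}.$$

*Proof.* Sample $Y_\sigma$, and let $Y^\pm$ be obtained by replacing $U_i$ with $\pm h/2$. Put $a_i=(\nabla f(Y^+)-\nabla f(Y^-))/h$, so that $|a_i|\le L$.

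Almost surely, the Hessian exists at almost every point of $[Y^-,Y^+]$. Thus $a_i$ is the conditional expectation of $\nabla^2f(Y_\sigma)e_i$ given all variables except $U_i$. It follows that $\mathbb Ea_i=Ae_i$ and

$$\sum_i\mathbb Ea_ia_i^T\preceq\mathbb E\big[\nabla^2f(Y_\sigma)^2\big]\preceq L^2I.$$

Take mutually independent copies $a_{ij}$ for $i\le n$ and $j\le k$. Let $\hat A$ be the symmetric part of $k^{-1}\sum a_{ij}e_i^T$. Apply (F2) to the matrices $k^{-1}(a_{ij}-Ae_i)e_i^T$, with $R=2L/k$ and $V=L^2/k$. □

We turn to the function used for the unconstrained lower bound. Its curvature along one direction passes from link to link of a long chain, while almost all links change its value very little.

Let $K,m,M\ge1$ be integers and $B=m(K+1)$. Call $b\in\{1,\dots,B\}$ *large* if $K+1$ divides $b$, and *small* otherwise. Put $M_b=1$ for large $b$ and $M_b=M$ for small $b$. In mutually orthogonal subspaces $E_{b,0}$ of $\mathbb R^n$, take chains

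$$E_{b,0}\supset E_{b,1}\supset\dots\supset E_{b,M_b}\ne\{0\}.$$

Let $\Pi_{b,l}$ be the orthogonal projections onto them, and set $\Pi_{b,M_b+1}=0$. Listed lexicographically, the projections with $1\le l\le M_b$ are also written $\Pi_1,\dots,\Pi_N$, where $N=m(KM+1)$.

Fix $0<r\le1/(4K\sqrt N)$ and three functions of one variable:

- $H(t)=t^2/2$ on $[0,2r]$, and $H(t)=2rt-2r^2$ for $t\ge 2r$.
- $\phi(t)=t^2/2$ on $[0,4]$, $\phi(t)=16-(8-t)^2/2$ on $[4,8]$, and $\phi(t)=16$ for $t\ge8$.
- $\Theta$ is smooth, with $\Theta=0$ on $(-\infty,1]$, $\Theta'=1$ on $[2,\infty)$, and $0\le\Theta''\le2$.

For small $b$, put

$$\Psi_b(x)=\sum_{l=1}^MH\big(|(\Pi_{b,l}-\Pi_{b,l+1})x|\big),\qquad s_b(x)=H(|\Pi_{b,M}x|).$$

For large $b$, put $\Psi_b(x)=s_b(x)=\phi(|\Pi_{b,1}x|)/K$. With $s_0\equiv2r^2$, define

$$G=r^2\sum_{b=1}^B\Theta\Big(\frac{s_{b-1}+\Psi_b}{r^2}\Big). \tag{4}$$

**Lemma 2.5.** *The function $G$ has the following properties.*

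(a) *$0\le G(x)\le(|x|+33m)/K$ and $|\nabla G|\le9m/K$, and $\nabla G$ is $18$-Lipschitz.*

(b) *If $|\Pi_Nx|\le2$, there is a unit vector $v$ with $\partial_{vv}G\ge1/(2K)$ almost everywhere on $\{y:|y-x|<3/2\}$.*

(c) *For each $j\le N$ there is a function $G_j$, determined by $\Pi_1,\dots,\Pi_j$, that equals $G$ near every $x$ satisfying $|\Pi_ix|<r$ for all $i\ge j$.*

*Proof.* (a) We have $\Theta(t)\le t$ for $t\ge0$, $s_b\le\Psi_b$, and $H(t)\le2rt$. Therefore

$$G(x)\le2r^2+2\sum_b\Psi_b(x)\le2r^2+4r\sqrt N|x|+32m/K.$$

The blocks are orthogonal and $|\nabla s_b|\le|\nabla\Psi_b|$. So

$$|\nabla G|\le2\Big(\sum_b|\nabla\Psi_b|^2\Big)^{1/2}\le2\big(4r^2N+16m/K^2\big)^{1/2}\le9m/K.$$

The function $S_b=s_{b-1}+\Psi_b$ is nonnegative and has a $1$-Lipschitz gradient, whence $|\nabla S_b|^2\le2S_b$. The Hessian of the $b$th term of (4) is

$$\Theta'\,\nabla^2S_b+r^{-2}\Theta''\,\nabla S_b\nabla S_b^T. \tag{5}$$

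Its norm is at most $9$, because $S_b\le2r^2$ wherever $\Theta''\ne0$. Terms of the same parity act on orthogonal subspaces, which gives the constant $18$.

(b) Let $b$ be the first large index with $|\Pi_{b,1}x|\le2$, and let $a=b-K-1$. Suppose $|y-x|<3/2$. Then $|\Pi_{b,1}y|<4$. Also $s_a(y)\ge2r^2$: either $a=0$, or $|\Pi_{a,1}y|>1/2$ and $s_a(y)\ge1/(8K)$.

Choose unit vectors $w_i\in E_{i,M_i}$ and set

$$w=w_b+K^{-1/2}\sum_{a<i<b}w_i,\qquad |w|^2=2.$$

On this ball, every $\Psi_i$ and every $s_i$ is convex along $w$. Indeed, those with small $i$ are convex, the one with $i=b$ is a convex quadratic, and the others are constant along $w$. By (5), every term of (4) contributes a nonnegative amount to $\partial_{ww}G(y)$.

Let $i$ be the first index in $(a,b)$ with $|\Pi_{i,M}y|<2r$, and let $i=b$ if there is none. Then $s_{i-1}(y)\ge2r^2$, so $\Theta'=1$ in the $i$th term. In both cases $\partial_{ww}\Psi_i(y)=1/K$. Hence $v=w/\sqrt2$ has the required property.

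(c) Let $j$ correspond to $(b,l)$, and let $x$ be as stated. For $b'>b$, both $s_{b'-1}$ and $\Psi_{b'}$ are less than $r^2/2$ near $x$. So the $b'$th term vanishes there.

If $b$ is small, the summands of $\Psi_b$ with index at least $l$ add up to $H(|\Pi_{b,l}\,\cdot\,|)$ near $x$, since all of them are in the quadratic range of $H$. Make this substitution and delete the terms with $b'>b$ to obtain $G_j$. □

The last construction concerns the orthant. Let $n=sq$, $\omega=1/q$ and $\mathbf e=n^{-1/2}(1,\dots,1)$. Split the indices into $s$ groups of size $q$. For a set $S$ containing one index from each group, put

$$v=s^{-1/2}\mathbf 1_S,\qquad \tilde v=v-\sqrt\omega\,\mathbf e.$$

Then $|v|=1$, $\langle v,\mathbf e\rangle=\sqrt\omega$, and $|\tilde v|^2=\langle\tilde v,v\rangle=1-\omega$.

**Lemma 2.6.** *There are absolute constants $q\in\mathbb N$, $L_1\ge1$ and $\alpha\in(0,1/2]$ with the following property. For each multiple $n$ of $q$ there are functions $f^\circ,f_S\in\mathcal C_n(L_1,L_1)$, with $f^\circ$ independent of $S$, such that:*

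(a) *$f^\circ$ and $f_S$ vanish at $0$ together with their gradients, and they agree near every $x$ with $\langle\tilde v,x\rangle<\omega|x|$;*

(b) *$\langle\nabla f^\circ(x),x\rangle\ge|x|^2$ and $2\sqrt\omega\,|\nabla f^\circ(x)|\le\alpha|x|$ for all $x\in\mathbb R^n_+$;*

(c) *if $|w-v|\le\alpha$, then $\partial_{ww}f_S\le-\frac12|w|^2$ almost everywhere on $\{|y|<3\}$.*

*Proof.* Fix a smooth, compactly supported $\beta\ge0$ on $\mathbb R$ with $\beta''=-2$ on $[-1,1]$. For $\mu>0$, put $p(t,\mu)=\mu^2\beta(t/\mu)$. Choose $b\ge2$ that bounds $|p_t|/\mu$, $|p_\mu|/\mu$ and the absolute values of all second derivatives of $p$. Put $\Lambda=32b$.

With $x_-$ the coordinatewise negative part of $x$, define

$$\mu(x)=\Lambda\big(\langle\mathbf e,x\rangle^2+\omega|x|^2+\omega^{-1}|x_-|^2\big)^{1/2},$$

$$P(x)=\frac1n\sum_ip\big(\sqrt n\,x_i,\mu(x)\big),\quad P(0)=0,\qquad u(x)=\langle\tilde v,x\rangle-\omega|x|.$$

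The two functions are

$$f^\circ(x)=\tfrac12|x|^2+P(x)-\chi(|x|/3)\,\frac{b\Lambda^2}\omega|x_-|^2,$$

$$f_S(x)=f^\circ(x)-2b\,\chi(|x|/3)\max\{u(x),0\}^2.$$

Property (a) is immediate.

*Step 1: smoothness.* The function $\mu$ is convex. At a point $y$ with nonzero coordinates, let $w_{\rm neg}$ be the restriction of $w$ to $\{i:y_i<0\}$. Then

$$(\partial_w\mu)^2+\mu\,\partial_{ww}\mu=\Lambda^2\big(\langle\mathbf e,w\rangle^2+\omega|w|^2+\omega^{-1}|w_{\rm neg}|^2\big)=:\Gamma(w),$$

and both terms on the left are nonnegative. Put $\beta_i''=\beta''(\sqrt n\,y_i/\mu(y))$ and $\lambda(w)=n^{-1/2}\sum_i|w_i|$. By the chain rule,

$$\Big|\partial_{ww}P-\sum_i\beta_i''w_i^2\Big|\le2b\lambda(w)|\partial_w\mu|+b\Gamma(w)\le b\lambda(w)^2+2b\Gamma(w). \tag{6}$$

So $P$ has a Lipschitz gradient, with a constant depending only on $\omega$. The same holds for $|x_-|^2$ and $\max\{u,0\}^2$. All three functions are positively homogeneous of degree two, and $P\ge0$. It follows that $f^\circ,f_S\in\mathcal C_n(L_1,L_1)$, with $L_1$ depending only on $\omega$.

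*Step 2: most coordinates in $S$ lie in the concave range of $\beta$.* Let $\pi(y)$ be the fraction of indices $i\in S$ with $\sqrt n|y_i|>\mu(y)$. If $u(y)\le0$, then

$$\frac{\sqrt n}s\sum_{i\in S}y_i=\frac{\langle v,y\rangle}{\sqrt\omega}\le\langle\mathbf e,y\rangle+\sqrt\omega|y|\le\frac{2\mu(y)}\Lambda.$$

For every $y$,

$$\frac{\sqrt n}s\sum_{i\in S}(y_i)_-\le\frac{|y_-|}{\sqrt\omega}\le\frac{\mu(y)}\Lambda.$$

Markov's inequality now gives

$$\pi(y)\le4/\Lambda=1/(8b)\qquad\text{whenever }u(y)\le0. \tag{7}$$

*Step 3: proof of* (c). Suppose $\omega\le\alpha$ and $|w-v|\le\alpha$. Then $|\langle\mathbf e,w\rangle|\le\lambda(w)\le\sqrt\omega+\alpha$. On $\{|y|<3\}$, the last term of $f^\circ$ cancels the contribution of $w_{\rm neg}$ in (6). Therefore

$$\partial_{ww}f^\circ(y)\le\sum_i(1+\beta_i'')v_i^2+C\alpha\le-1+2b\pi(y)+C\alpha,$$

where $C$ depends on neither $\omega$ nor $\alpha$.

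Where $u<0$, (7) gives $\partial_{ww}f_S\le-3/4+C\alpha$.

Where $u>0$, we have $\partial_wu\ge1-\alpha-3\omega$ and $u\,\partial_{ww}u\ge-4\omega$. So $\partial_{ww}(u^2)\ge1$ for small $\alpha$. Since $\pi\le1$, we get $\partial_{ww}f_S\le-1+C\alpha$ there.

A sufficiently small absolute $\alpha$ thus gives (c) for every $\omega\le\alpha$.

*Step 4: proof of* (b). On the orthant, $\nabla f^\circ(x)=x+\nabla P(x)$, and $\langle\nabla P(x),x\rangle=2P(x)\ge0$. Also $\mu\le2\Lambda|x|$ and $|\mu\nabla\mu|\le2\Lambda^2|x|$ there. Hence

$$|\nabla f^\circ(x)|\le|x|+b\mu+b|\mu\nabla\mu|\le5b\Lambda^2|x|.$$

It remains to choose $q$ so that $10b\Lambda^2\sqrt\omega\le\alpha$. □

## 3. Complexity of the Second-Order Necessary Conditions

### 3.1. Problems without Constraints

**Theorem 3.1.** *Let $\varepsilon,\delta>0$, $0<\gamma\le L$, $\gamma\delta^2\le\Delta$ and $0<\zeta<1$. There is a randomized method using values and gradients that, for every $f\in\mathcal C_n(L,\Delta)$, stops within*

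$$R\le\frac{2L\Delta}{\varepsilon^2}+C\,\mathcal N\log(2\kappa)$$

*rounds, at a point $x$ with $f(x)\le f(0)$. With probability at least $1-\zeta$, this point is strongly $(\varepsilon,\gamma,\delta)$-stationary. The width is at most $Cn\kappa^2\log^2(2\kappa)\log(4nR/\zeta)$.*

*Proof.* Choose the parameters

$$\ell=\log(32\kappa),\qquad\rho^2=\frac{\delta^2}{16\ell},\qquad\theta=\frac{\gamma\rho^2}{72},\qquad h^2=\frac\theta{Ln},\qquad\eta=\frac1{4L},$$

$$\varepsilon_0=\min\{\varepsilon,\gamma\delta\},\qquad J=\lceil16\kappa\log n\rceil,$$

$$R=\frac{2L\Delta}{\varepsilon_0^2}+\Big(\frac\Delta\theta+1\Big)(J+1),\qquad k=\Big\lceil\Big(\frac{4L\delta^2}\theta\Big)^2\log\frac{4nR}\zeta\Big\rceil.$$

The method starts at $x=0$ and runs as follows.

1. Query $f$ and $\nabla f$ at $x$. If $|\nabla f(x)|>\varepsilon_0$, replace $x$ by $x-\nabla f(x)/L$ and repeat this step. Otherwise set $X=0$.
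2. Repeat the following $J$ times. Put $\Sigma=\rho^2e^{-\eta X}/\operatorname{tr}e^{-\eta X}$. In one round, obtain $k$ independent samples of $(Y_\tau,W)$ from (2), together with the matrix $\hat A$ of Lemma 2.4. If some sample has $W\le-\theta$, replace $x$ by $Y_\tau-\nabla f(Y_\tau)/L$ and return to Step 1. Otherwise add $\hat A$ to $X$.
3. Output $x$.

A move in Step 1 lowers $f$ by at least $\varepsilon_0^2/(2L)$, and a move in Step 2 lowers it by at least $\theta$. So there are at most $R$ rounds, each with at most $(2n+1)k$ queries. These numbers obey the stated bounds.

*The sampling is reliable.* Condition on the history before a round of Step 2. Since $|\nabla f(x)|\le L\delta$, we have $W\ge-L(\delta+|Y_\tau-x|)^2$. Moreover $|U|\le\delta/2$ and $\mathbb E|\Sigma^{1/2}g|^4\le3\rho^4$. So the negative part of $W$ has $L^2$ norm at most $4L\delta^2$, and

$$\mathbb EW\ge-\theta-4L\delta^2\,\mathbb P(W\le-\theta)^{1/2}.$$

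If $\mathbb EW\le-2\theta$, the probability that no sample causes a move is therefore at most $\zeta/(4nR)$. Combine this with Lemma 2.4 and sum over the rounds. Outside an event of probability $\zeta$, every round of Step 2 without a move satisfies

$$\mathbb EW>-2\theta,\qquad\|\hat A-A\|\le\gamma/8. \tag{8}$$

*The output is strongly stationary.* Assume (8), and consider the last $J$ rounds. Lemma 2.3 gives

$$\rho^{-2}\operatorname{tr}[\Sigma(A-\eta A^2)]\ge-18\theta/\rho^2=-\gamma/4.$$

Since $\|\eta A\|\le1$, we have $e^{-\eta A}\preceq I-\eta(A-\eta A^2)$. By (F1) and (8),

$$\operatorname{tr}e^{-\eta(X+\hat A)}\le e^{\eta\gamma/8}\operatorname{tr}\big(e^{-\eta X}e^{-\eta A}\big)\le e^{3\eta\gamma/8}\operatorname{tr}e^{-\eta X}.$$

The final matrix $X$ thus satisfies $\operatorname{tr}e^{-\eta X}\le ne^{3\eta\gamma J/8}$. Consequently

$$\frac XJ\succeq-\Big(\frac{3\gamma}8+\frac{\log n}{\eta J}\Big)I\succeq-\frac{5\gamma}8I.$$

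Let $\bar\nu$ be the average of the $J$ conditional laws of $Y_\sigma$. It is absolutely continuous, and (8) gives $\int\nabla^2f\,d\bar\nu\succeq-\frac34\gamma I$.

By Jensen's inequality, $\mathbb E\exp(|\Sigma^{1/2}g|^2/(4\rho^2))\le\sqrt2$. So $\bar\nu$ has mass at most $\sqrt2e^{-\ell}\le1/(16\kappa)$ outside $B(x,\delta)$. Conditioning $\bar\nu$ on this ball changes the mean Hessian by at most $\gamma/8$ in norm. The conditioned measure is the required $\nu$. □

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Suppose that*

$$\gamma\le cL,\qquad\gamma\delta^2\le c\Delta,\qquad\varepsilon\le\sqrt{L\Delta},\qquad n\ge\mathcal N^{1/c}.$$

*Consider a randomized method with any local oracle, of width at most $e^{\sqrt n}$, that uses at most $c\,\mathcal N/\log\mathcal N$ rounds. Then there is $f\in\mathcal C_n(L,\Delta)$ on which its output is weakly $(\varepsilon,\gamma,\delta)$-stationary with probability at most $ne^{-\sqrt n}$.*

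*Proof. Step 1: the function.* Take $G$ from (4) and $R\ge m$, and put

$$f_0(x)=\frac{|x|^2}{8K}-\chi(|x|/R)\,G(x).$$

By Lemma 2.5(a), $\nabla f_0$ is Lipschitz with an absolute constant $L_0$, and

$$f_0(0)-\inf f_0\le\frac{35m}K,\qquad|\nabla f_0(x)|\ge\frac{|x|-Cm}{4K}. \tag{9}$$

Set

$$a=\frac L{L_0},\qquad K=\Big\lfloor\frac a{5\gamma}\Big\rfloor,\qquad m=\Big\lfloor\frac\Delta{350\gamma\delta^2}\Big\rfloor,\qquad f(x)=a\delta^2f_0(x/\delta).$$

For small $c$, we have $K\ge a/(10\gamma)$ and $m\ge\Delta/(700\gamma\delta^2)$. So $f\in\mathcal C_n(L,\Delta)$, and $Km\log n$ is comparable to $\mathcal N$.

We rescale and work with $f_0$. The tolerances become $\varepsilon'=\varepsilon/(a\delta)\le Cm$, $\gamma'\le1/(5K)$ and $\delta'=1$. Take $R=C_1Km$, with $C_1$ so large that (9) gives $|\nabla f_0(x)|>\varepsilon'$ whenever $|x|\ge R-2$.

Suppose instead that $|x|<R-2$ and $|\Pi_Nx|\le2$. Lemma 2.5(b) and Proposition 2.2 then give a unit vector $v$ with

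$$Q_1f_0(x;v)\le\frac1{4K}-\frac1{2K}<-\gamma'.$$

Every weakly stationary point therefore satisfies

$$|x|<R\qquad\text{and}\qquad|\Pi_Nx|>2. \tag{10}$$

*Step 2: the random subspaces.* Put

$$r=\frac1{4K\sqrt{B\log n}},\qquad D=\Big\lceil\frac{36R^2}{r^2}\Big\rceil,\qquad M=\Big\lfloor\frac{\log n}{4\log D}\Big\rfloor,\qquad k=\lceil\sqrt n\rceil.$$

Since $N\le B\log n$, this value of $r$ is admissible in Lemma 2.5. We also have $D\le\mathcal N^C$. So, for small $c$, the assumption on $n$ gives $n^{1/4}\ge\max\{D,2B\}$. It follows that

$$M\ge\frac{\log n}{8\log D},\qquad BkD^M\le n,\qquad NB\le n.$$

In particular, $N-1=mKM\ge c\,\mathcal N/\log\mathcal N$ once $c$ is small enough.

Fix orthogonal subspaces $E_{b,0}$ of dimension $kD^M$. Independently for different $b$, choose $E_{b,l}$ uniformly among the subspaces of $E_{b,l-1}$ of dimension $kD^{M-l}$.

*Step 3: each round reveals at most one subspace.* Call $x$ *$j$-quiet* if $|x|>2R$, or if $|\Pi_ix|<r$ for all $i\ge j$. Extend the method arbitrarily to all sequences of answers. Run it with $G$ replaced by $G_j$ in round $j$, and regard its output as the only query of one extra round. There are at most $N$ rounds in all.

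In this run, a query $x$ of round $j$ depends only on the seed and on $\Pi_1,\dots,\Pi_{j-1}$. Suppose $x$ is not $j$-quiet. Then $|x|\le2R$, and either $|\Pi_jx|\ge r$ or $|\Pi_{b,1}x|\ge r$ for some later block $b$. Since $r\ge6R/\sqrt D$, (F3) bounds the conditional probability of each of these events by $e^{-2k}$.

Outside an event of probability

$$NBe^{\sqrt n}e^{-2k}\le ne^{-\sqrt n},$$

all queries of round $j$ are therefore $j$-quiet, for every $j$. By Lemma 2.5(c) and induction, the run then coincides with the run on $f_0$. Its output is $N$-quiet and so violates (10). Averaging over the subspaces gives a single function with the stated property. □

**Remark 3.3.** Under the assumptions of Theorem 3.2 and for $\varepsilon\ge\gamma\delta$, the optimal number of rounds lies between $c\,\mathcal N/\log\mathcal N$ and $C\mathcal N\log\mathcal N$. This applies to the weak notion, to the strong one, and to every notion between them.

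For comparison, suppose the Hessian is Lipschitz with constant $\gamma/\delta$, and let $\varepsilon=\gamma\delta$. Up to logarithms, a decrease of $\gamma\delta^2$ then costs one step of cubic regularization [17], $\sqrt\kappa$ accelerated gradient steps [12], or $\kappa$ perturbed gradient steps [11]. In the class $C^{1,1}$, only the last order survives.

When all tolerances equal $\varepsilon\le1$, Theorem 3.1 uses $\tilde O(n\Delta L^3\varepsilon^{-6})$ queries in total, to be compared with the bound of [8] quoted in Section 1. Our bounds match for rounds only. The optimal total number of queries is not determined here.

### 3.2. Problems with Sign Constraints

Consider the problem

$$\text{Minimize }\{f(x):x\in\mathbb R^n_+\}. \tag{11}$$

Its critical directions at $x$ are the vectors $d$ in the tangent cone $T(\mathbb R^n_+;x)$ with $\langle\nabla f(x),d\rangle=0$.

In this subsection the oracle returns the value and gradient at the origin, and arbitrary local information at every other point. Infeasible queries are allowed.

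**Theorem 3.4.** *There are absolute constants $c>0$, $L_1\ge1$ and $q\in\mathbb N$ with the following property. Let $n\ge1/c$ be a multiple of $q$. Consider a randomized method that makes at most $e^{cn}$ queries and outputs $x\in\mathbb R^n_+$. Then there is $f\in\mathcal C_n(L_1,L_1)$ for which, with probability at least $1-e^{-cn}$, both of the following hold:*

(i) *$\langle\nabla f(x),x\rangle\ge|x|^2$.*

(ii) *If $|x|\le1$, there is a unit critical direction $d$ at $x$ with $Q_1f(x;d)\le-1/2$. There is also a unit vector $v\in\mathbb R^n_+$ with $|\langle\nabla f(x),v\rangle|\le|x|$ and $Q_1f(x;v)\le-1/2$.*

If $|x|>1$, the feasible direction $-x/|x|$ thus violates the first-order condition by more than $1$. If $|x|\le1$, condition (1) is violated by $1/2$, even when $z^*$ may be taken anywhere in $B(x,1)$.

*Proof.* Use Lemma 2.6, and choose the elements of $S$ independently and uniformly in their groups. Then $\mathbb E\tilde v=0$. For a fixed $a\ne0$, Hoeffding's inequality gives

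$$\mathbb P\big(|\langle\tilde v,a\rangle|\ge\omega|a|\big)\le2e^{-\omega^2s/2}=2e^{-\omega^3n/2}.$$

Run the method on $f^\circ$, and let $x$ be the output. This run is independent of $S$. Take $c=\omega^3/8$. With probability at least

$$1-2(e^{cn}+2)e^{-4cn}\ge1-e^{-cn},$$

the inequality $|\langle\tilde v,a\rangle|<\omega|a|$ holds for every nonzero $a$ among the queries, $x$, and $\nabla f^\circ(x)$. We work on this event.

By Lemma 2.6(a), the run on $f=f_S$ is identical, and $\nabla f(x)=\nabla f^\circ(x)$. Lemma 2.6(b) gives (i). It also gives

$$|\langle\nabla f(x),v\rangle|\le(\sqrt\omega+\omega)|\nabla f^\circ(x)|\le\alpha|x|.$$

Put $w=v$ if $x=0$, and otherwise put

$$w=v-\frac{\langle\nabla f(x),v\rangle}{\langle\nabla f(x),x\rangle}\,x.$$

Then $\langle\nabla f(x),w\rangle=0$, and $w_i=v_i\ge0$ whenever $x_i=0$. So $w$ is critical. Moreover $|w-v|\le\alpha$, by (i).

If $|x|\le1$, Lemma 2.6(c) and Proposition 2.2 give (ii) with $d=w/|w|$. Averaging over $S$ completes the proof. □

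**Remark 3.5.** The theorem does not depend on our use of the exact critical cone. One might require instead that

$$\langle\nabla f(x),d\rangle+\tfrac12Q_1f(x;d)\ge-\gamma\qquad\text{whenever }|d|\le1\text{ and }x+d\ge0.$$

The output also violates this requirement when $\gamma<1/(128L_1)$. Take $d=v$ if $|x|\le1/8$, and $d=-x/(8L_1|x|)$ otherwise.

For a Lipschitz Hessian, conditions of this type can be met with a number of evaluations independent of $n$ [3]. The NP-hard quadratic instances of [15] are revealed by a single second-order query. The exponential cost therefore comes from the combination of inequality constraints with $C^{1,1}$ data.

## 4. Example and Application

### 4.1. An Example

The conclusion of Theorem 3.1 is strictly stronger than (1).

**Example 4.1.** In polar coordinates on $\mathbb R^2$, let $f=r^2(\cos3\vartheta-2)$. This function is $C^{1,1}$, and the origin is its strict maximizer.

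On the three rays where $\cos3\vartheta=-1$, the Hessian is $\operatorname{diag}(-6,3)$ in the radial and tangential frame. Every unit vector $v$ lies within $30^\circ$ of one of the three tangential lines. So, for every $\delta>0$,

$$Q_\delta f(0;v)\ge3\cdot\tfrac34-6\cdot\tfrac14=\tfrac34.$$

The origin therefore satisfies (1).

On the other hand, $\operatorname{tr}\nabla^2f=-5\cos3\vartheta-8\le-3$ almost everywhere. Hence no point is strongly stationary when $\gamma<3/2$.

### 4.2. Application to an Optimal Control Problem

Theorem 3.4 excludes an efficient treatment of the whole critical cone. The restriction of the test to the null space of the active constraints remains tractable. Consider

$$\text{Minimize }\{f(z):\ \mathcal H(z)=0,\ \mathcal F(z)\le0\},\qquad z\in\mathbb R^n.$$

Write $\Phi=(\mathcal H,\mathcal F)$, and let $\mathcal K$ be the product of $\{0\}$ and the nonpositive orthant. Put $\mathcal L_\lambda=f+\langle\lambda,\Phi\rangle$.

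**Theorem 4.2.** *Let $L,\Delta\ge1$ and $0<\varepsilon,\zeta<1$. Suppose that $\nabla f$ and $\nabla\Phi$ are $L$-Lipschitz on $\mathbb R^n$ and that $\|\nabla\Phi\|\le L$. Suppose also that a feasible $z_0$ with $f(z_0)-\inf_{\mathbb R^n}f\le\Delta$ is given.*

*There is a first-order method of polynomial width that uses at most $(2L\Delta/\varepsilon)^C\log n$ rounds. With probability at least $1-\zeta$, it finds $z$ and $\lambda$ such that:*

(a) *$\operatorname{dist}(\Phi(z),\mathcal K)\le\varepsilon$ and $|\nabla\mathcal L_\lambda(z)|\le\varepsilon$. The multipliers of the inequalities are nonnegative, and they vanish where $\mathcal F_i(z)\le0$.*

(b) *Some average $A$ of $\nabla^2\mathcal L_\lambda$ over $B(z,\varepsilon)$ satisfies $\langle Av,v\rangle\ge-\varepsilon|v|^2$ for all $v$ with*
$$\nabla\mathcal H(z)v=0,\qquad\nabla\mathcal F_i(z)v=0\ \text{ whenever }\mathcal F_i(z)\ge-\varepsilon.$$

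*Proof.* Put $\varrho=2\Delta/\varepsilon^2$ and $d=\operatorname{dist}(\cdot,\mathcal K)$. Let $\psi=\varrho d^2/2$ where $d\le1$, and $\psi=\varrho(d-1/2)$ elsewhere. This is a Moreau envelope of $\varrho d$, so $\nabla\psi$ is $\varrho$-Lipschitz and bounded by $\varrho$.

The function $\varphi=f+\psi\circ\Phi$ has a $3\varrho L^2$-Lipschitz gradient, and $\varphi(z_0)-\inf\varphi\le\Delta$. Apply Theorem 3.1 to $\varphi$, starting at $z_0$, with $\gamma=\varepsilon/2$ and $\delta=\varepsilon/(4\varrho L^2)$. Let $z$ and $\nu$ be the resulting point and measure, and put $\lambda=\nabla\psi(\Phi(z))$.

Since $\varphi(z)\le f(z_0)$, we have $\psi(\Phi(z))\le\Delta$, and so $d(\Phi(z))\le\varepsilon$. The rest of (a) follows from $\nabla\mathcal L_\lambda(z)=\nabla\varphi(z)$ and the formula for $\psi$.

Let $I$ index the equalities and the inequalities with $\mathcal F_i(z)\ge-\varepsilon$. The other inequalities stay strict on $B(z,\delta)$. On this ball, $\xi(y)=\nabla\psi(\Phi(y))-\lambda$ is therefore supported on $I$, and it is a $\varrho$-Lipschitz function of $\Phi_I(y)$. Moreover $\nabla(\varphi-\mathcal L_\lambda)=\nabla\Phi^T\xi$.

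For a unit vector $v$ as in (b) and almost every $y\in B(z,\delta)$, it follows that

$$\partial_{vv}(\varphi-\mathcal L_\lambda)(y)\le\varrho|\nabla\Phi_I(y)v|^2+L|\xi(y)|\le\varrho L^2\delta^2+\varrho L^2\delta\le\varepsilon/2.$$

So $A=\int\nabla^2\mathcal L_\lambda\,d\nu$ satisfies (b). □

Finally, take the discrete control problem of [19, Section 4.2] with horizon $T$:

$$\text{Minimize }\ \sum_{k=0}^{T-1}h_k(x_k,u_k)+h_T(x_T)$$

subject to $x_{k+1}=\varphi_k(x_k,u_k)$, $g_k(x_k,u_k)\le0$, and a given $x_0$.

Suppose that the derivatives of all $h_k,\varphi_k,g_k$ are uniformly Lipschitz, and that those of $\varphi_k,g_k$ are uniformly bounded. Suppose also that the total cost is bounded below and that an admissible pair is known. Then Theorem 4.2 applies to $z=(x,u)$. No stage needs to be twice differentiable.

The nonlinear terms of different stages involve disjoint variables, so $L$ does not depend on $T$. For fixed state and control dimensions, the horizon enters the number of rounds only through $\Delta$ and $\log T$.

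In general, the subspace in (b) cannot be replaced by the critical cone. Take $x_k\in\mathbb R^T$, $x_0=0$, scalar controls $u_k\ge0$, the dynamics $x_{k+1}=x_k+u_ke_{k+1}$, and a terminal cost $h_T=f$ as the only cost. Eliminating the states gives problem (11) with $n=T$. By Theorem 3.4, meeting the test on the whole critical cone of this reduced problem takes exponentially many queries in the horizon.
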